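# Q-LEARNING IN INFINITE STATE SPACES: A SHORT CONVERGENCE PROOF VIA POINTWISE UPPER LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that Q-learning converges in countably infinite state spaces, with rewards of polynomial growth, whenever the exploration satisfies the Robbins–Monro condition. We give a short, self-contained proof of this theorem at full strength. We take the upper limit of the error separately at each state–action pair, and only then take a norm. The resulting number is at most a fixed fraction of itself, so it is zero. The only probabilistic input is the convergence of $L^2$-bounded martingales. We also revisit the companion theorem on online stable exploration. We show by an example that it needs additional hypotheses, and we prove a corrected version using first moments only.

## 1 INTRODUCTION

Q-learning estimates the optimal action values of a Markov decision process from observed transitions. Its classical theory concerns finitely many states, whereas queueing and inventory models often have infinitely many. In such models even $\varepsilon$-greedy exploration can send the state to infinity [2]. The paper [1] separates this question of stability from that of learning. Its main convergence theorem [1, Theorem 3.1] says that, for bounded jumps and polynomially growing rewards, the Robbins–Monro condition implies almost sure convergence at every state–action pair. Our goal is to simplify the proof of that theorem.

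Many proofs are available for finite state spaces. Watkins and Dayan [15] construct an auxiliary action-replay process, an approach made elementary in [11]. Jaakkola, Jordan and Singh [8] and Tsitsiklis [13] use stochastic approximation and successively smaller bounds on the error. Other arguments use a limiting differential equation [6], comparison sequences [14], or a Lyapunov function and the Robbins–Siegmund theorem [17]. The recent survey [5] controls the noise through the tails of a convergent martingale series, as we do. All these proofs conclude that the error tends to zero in a supremum norm. With infinitely many states that conclusion is false (Remark 3.1).

The only earlier proof of the infinite-state theorem that we know is the one in [1], which meets this obstacle by localization. After bounding the iterates, it splits the error into three recursions and treats two of them with a stochastic approximation lemma from [13]. For the third, it builds nested finite sets of states and runs an induction through them, with a new random waiting time at each stage. It finally lets the number of sets grow and a tolerance shrink.

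We make two contributions.

*(i)* We prove the theorem of [1] (Theorem 3.1 below) without the three recursions, the imported lemma, or the induction over sets and waiting times. Although the *limit of the norm* of the error need not vanish, the *norm of its pointwise upper limit* does, and one application of the Bellman contraction shows it.

*(ii)* We treat the companion result [1, Theorem 4.1], which asserts that a certain exploration algorithm satisfies the Robbins–Monro condition. As stated, it is false (Proposition 5.1). We give a short proof of a corrected statement (Theorem 4.1). Contribution *(i)* does not depend on this part.

The ingredients of *(i)* have precedents. Passing to upper limits and then comparing them through the limiting equation is the idea behind the half-relaxed limits of Barles and Perthame [3] and Barles and Souganidis [4]. Absorbing a noise tail into the iterate is a standard device of stochastic approximation [9]. The adjustment of the weight and the bound on the iterates follow [1], which builds on [7]. What we add is their combination in an order that makes localization unnecessary. No result of these works is assumed.

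Section 2 fixes the model. Sections 3 and 4 state the results on convergence and on exploration, and Section 5 presents the counterexample. Appendices A and B contain the entire proof of the main theorem. Appendices C and D concern exploration.

## 2 MODEL DESCRIPTION

### 2.1 MDPs

The state space $\mathcal X\subset\mathbb R^d$ is discrete and countably infinite, and the action set $\mathcal A$ is finite. Action $a$ moves the system from $x$ to $y$ with probability $p(y\mid x,a)$ and then earns $r(x,a,y)$. A policy $\pi$ assigns to each state a distribution $\pi(\cdot\mid x)$ on actions. We write $|\cdot|$ for the $\ell^1$-norm. The assumptions are those of [1].

**Assumption 2.1.** *For some $\ell>0$, we have $|y-x|\le \ell$ whenever $p(y\mid x,a)>0$. Every policy that gives positive probability to all actions at all states induces an irreducible chain.*

**Assumption 2.2.** *For some $\beta\ge0$ and $C>0$, we have $|r(x,a,y)|\le CW(x)$ whenever $p(y\mid x,a)>0$, where $W(x)=\max\{|x|,1\}^\beta$.*

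For a positive function $w$ on $\mathcal X$, put $\|Q\|_w=\sup_{x,a}|Q(x,a)|/w(x)$.

### 2.2 Online Q-learning with discounted rewards

Fix $0\le\gamma<1$. The Bellman operator is

$$TQ(x,a)=\sum_y p(y\mid x,a)\Big(r(x,a,y)+\gamma\max_bQ(y,b)\Big).$$

It has a unique fixed point $Q^*$ with $\|Q^*\|_W<\infty$ (Appendix A). The classical interpretation of $Q^*$ as the optimal action-value function [10, Section 6.10] plays no role in the proofs.

The trajectory $(X_n,A_n)_{n\ge0}$ is generated by an arbitrary exploration strategy, which may be randomized and depend on the whole past. Let $\mathcal F_n$ be the history up to and including $A_n$. Given $\mathcal F_n$, the state $X_{n+1}$ has law $p(\cdot\mid X_n,A_n)$. Starting from a given table $\widehat Q_0$, Q-learning computes

$$
\begin{aligned}
Z_n&=r(X_n,A_n,X_{n+1})+\gamma\max_b\widehat Q_n(X_{n+1},b),\\
\widehat Q_{n+1}(x,a)&=(1-\alpha_n(x,a))\,\widehat Q_n(x,a)+\alpha_n(x,a)Z_n .
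\end{aligned}\tag{1}
$$

The step-sizes in [1] are

$$\alpha_n(x,a)=\frac{\mathbb 1(X_n=x,A_n=a)}{n+1}.\tag{UD}$$

At no extra cost we allow any *admissible* step-sizes. This means that each $\alpha_n(x,a)\in[0,1]$ is $\mathcal F_n$-measurable, vanishes unless $(X_n,A_n)=(x,a)$, and satisfies $\mathbb E\sum_n\alpha_n(x,a)^2<\infty$. Besides (UD), this includes the visit-count rule

$$\alpha_n(x,a)=1/k\ \text{ at the $k$-th visit to }(x,a),\qquad \alpha_n(x,a)=0\ \text{ otherwise}.\tag{VC}$$

## 3 CONVERGENCE OF ONLINE Q-LEARNING

The Robbins–Monro condition is

$$\sum_{n\ge0}\alpha_n(x,a)=\infty\quad\text{for all }(x,a)\quad\text{a.s.}\tag{RM}$$

With step-sizes (UD), the following is exactly [1, Theorem 3.1].

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $0\le\gamma<1$, and let $\|\widehat Q_0\|_W<\infty$. If the step-sizes are admissible and satisfy* (RM)*, then almost surely*

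$$\widehat Q_n(x,a)\longrightarrow Q^*(x,a)\quad\text{for all }(x,a).$$

The proof is in Appendix B. It studies the single function

$$L(x,a)=\limsup_{n\to\infty}|\widehat Q_n(x,a)-Q^*(x,a)|.$$

At a fixed pair, the noise is summable and does not affect $L(x,a)$. Fatou's lemma then bounds $L(x,a)$ by a discounted average of $L$ over the next state. This inequality no longer involves time, so it does not matter that different pairs learn at different speeds. A weighted supremum gives $\|L\|_w\le\rho\|L\|_w$ with $\rho<1$.

**Remark 3.1.** The upper limit must be taken before the supremum. If $r=0$ and $\widehat Q_0(x,a)=W(x)$, then $Q^*=0$. At most $n$ entries have changed by time $n$, so $\|\widehat Q_n-Q^*\|_W\ge1$ for every $n$.

## 4 ONLINE STABLE EXPLORATION

### 4.1 The class $\Theta(c)$ and the algorithm

We now recall the scheme proposed in [1] for obtaining (RM). The origin $0\in\mathcal X$ is the reference state, and $\tau_0=\inf\{n\ge0:X_n=0\}$. For fixed constants $c,u>0$, the class $\Theta(c)$ consists of the policies $\pi$ such that

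$$\mathbb P^\pi\big(\tau_0>(c+\delta)|x|\ \big|\ X_0=x\big)\le e^{-u\delta|x|}\quad\text{for all }\delta>0,\ x\in\mathcal X.\tag{2}$$

**Algorithm 1** (from [1]). Fix a family of policies $\Lambda$, a finite set $\mathcal E\ni0$ and a state $X_0\ne0$. Epoch $M=0,1,\dots$ starts at time $T_M$, with $T_0=0$, and proceeds as follows.

1. Using the past, choose $\pi_M\in\Lambda$ and $\kappa_M\ge\kappa_{M-1}$, where $\kappa_{-1}=1$.
2. Follow $\pi_M$ for $\lceil\kappa_M|X_{T_M}|\rceil$ steps, stopping if $0$ is reached.
3. If $0$ was reached, follow a *local strategy* until the state leaves $\mathcal E$.

The pseudocode in [1] increases $\kappa_M$ strictly; we also allow it to stay constant. Every epoch starts at a nonzero state.

### 4.2 Sufficient conditions for convergence

The hypotheses of [1, Theorem 4.1] are that, for some constants $D$, $M_0$ and $q_0>0$:

I) among any $D+1$ consecutive epochs, at least one uses a policy in $\Theta(c)$;

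II) $\kappa_M>c$ for $M\ge M_0$;

III) $\pi_M(a\mid x)>q_0$ for all $(x,a)$ and $M\ge M_0$.

Some condition on the local strategy is also needed, since it alone chooses the actions at $0$ and might never try one of them. We impose the analogue of III:

IV) the local strategy gives each action conditional probability at least $q_0$ at every step.

**Theorem 4.1.** *Under Assumption 2.1, condition* (RM) *holds in each of the following cases.*

*(a) Algorithm 1 satisfies I–IV, the $\kappa_M$ are bounded by a constant $\bar\kappa$, and the step-sizes are* (UD).

*(b) Algorithm 1 satisfies I–IV and the step-sizes are* (VC).

*(c) Exploration follows a fixed positive recurrent policy with all $\pi(a\mid x)>0$, and the step-sizes are* (UD).

The proof is in Appendix C. Case (a) applies when an upper bound on $c$ is known. Case (b) allows $\kappa_M\to\infty$ and so needs no such knowledge. Case (c) is [1, Proposition 4.1]. Theorem 3.1 now gives the following.

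**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold and let $\|\widehat Q_0\|_W<\infty$. In each of the cases (a)–(c), $\widehat Q_n\to Q^*$ pointwise almost surely.*

## 5 AN EXAMPLE

The bound on $\kappa_M$ in case (a) cannot simply be dropped. Let $\mathcal X=\{0,1,2,\dots\}$ and $\mathcal A=\{-1,+1\}$. From $x\ge1$ action $a$ leads to $x+a$, and from $0$ both actions lead to $1$. Let $r=0$, so that $Q^*=0$.

Let $\pi^+$ choose $+1$ with probability $3/4$, and let $\pi^-$ choose $-1$ with probability $3/4$. Run Algorithm 1 from $X_0=1$ with $\mathcal E=\{0\}$ and a uniform local strategy. Use $\pi^+$ in even epochs and $\pi^-$ in odd epochs. Take $\kappa_M=M+10$, the schedule of the first experiment in [1].

**Proposition 5.1.** *This example satisfies Assumptions 2.1, 2.2 and I–IV. With step-sizes* (UD) *and $\widehat Q_0=1$, almost surely*

$$\sum_n\alpha_n(0,a)<\infty\quad\text{and}\quad\liminf_n\widehat Q_n(0,a)>0=Q^*(0,a)\qquad\text{for both actions }a.$$

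The proof is in Appendix D. The state returns to $0$ infinitely often, but too rarely for the step-size $1/(n+1)$. Thus Theorem 4.1 of [1], and the part of its Corollary 4.1 concerning the algorithm, do not hold as stated. The step that fails is [1, Claim D.4]: the moments of successive return times need not be bounded uniformly when $\kappa_M\to\infty$.

## 6 CONCLUSION

Convergence of Q-learning on a countable state space follows from a bound on the iterates, a scalar averaging inequality and one use of the contraction. The proof needs neither irreducibility nor finiteness of the set of successors of a state. It applies to any countable model with finitely many actions and a weight satisfying (3) below. For exploration, it would be interesting to determine exactly how fast $\kappa_M$ may grow under (UD).

## A THE BELLMAN EQUATION

Choose $K\ge1$ so large that $\rho:=\gamma(1+\ell/K)^\beta<1$, and set $w(x)=(K+|x|)^\beta$. Since $W\le w\le(K+1)^\beta W$, the norms $\|\cdot\|_w$ and $\|\cdot\|_W$ are equivalent. Assumptions 2.1 and 2.2 give

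$$|r(x,a,y)|\le Cw(x)\quad\text{and}\quad\gamma w(y)\le\rho w(x)\qquad\text{whenever }p(y\mid x,a)>0.\tag{3}$$

For $f\ge0$ write $\Gamma f(x,a)=\sum_yp(y\mid x,a)\,\gamma\max_bf(y,b)$. By (3), $T$ preserves the Banach space $\{Q:\|Q\|_w<\infty\}$, and on this space

$$|TQ-TQ'|\le\Gamma|Q-Q'|\ \text{ pointwise},\qquad\|\Gamma f\|_w\le\rho\|f\|_w.\tag{4}$$

So $T$ is a contraction and has a unique fixed point $Q^*$ there.

## B PROOF OF THEOREM 3.1

We use one textbook fact from probability [16, Section 12.1]: if $(e_n)$ are martingale differences with $\sum_n\mathbb Ee_n^2<\infty$, then $\sum_ne_n$ converges almost surely. We also need one observation about real sequences.

**Lemma B.1.** *Let $u_{n+1}=(1-\alpha_n)u_n+\alpha_nv_n+e_n$, where $\alpha_n\in[0,1]$, $\sum_n\alpha_n=\infty$, and $\sum_ne_n$ converges. Then $\limsup_n|u_n|\le\limsup_n|v_n|$.*

*Proof.* The tails $t_n=\sum_{k\ge n}e_k$ tend to $0$, and

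$$u_{n+1}+t_{n+1}=(1-\alpha_n)(u_n+t_n)+\alpha_n(v_n+t_n).$$

Let $s>\limsup_n|v_n|$, and choose $N$ with $|v_n+t_n|\le s$ for $n\ge N$. Then $d_n=|u_n+t_n|-s$ satisfies $d_{n+1}\le(1-\alpha_n)d_n$ for $n\ge N$. Hence $d_n\le d_N\prod_{k=N}^{n-1}(1-\alpha_k)\to0$, which gives $\limsup_n|u_n|\le s$. ∎

*Proof of Theorem 3.1.*

**The iterates are bounded.** Let $B=\max\{\|\widehat Q_0\|_w,\ C/(1-\rho)\}$. If $\|\widehat Q_n\|_w\le B$, then (3) gives

$$|Z_n|\le(C+\rho B)\,w(X_n)\le Bw(X_n).$$

The update (1) replaces the entry at $(X_n,A_n)$ by a convex combination of that entry and $Z_n$, so $\|\widehat Q_{n+1}\|_w\le B$. By induction both bounds hold for all $n$. In particular, the errors $\Delta_n=\widehat Q_n-Q^*$ and their pointwise upper limit $L=\limsup_n|\Delta_n|$ have norm at most $B':=B+\|Q^*\|_w$.

**The noise is summable.** Fix $(x,a)$, write $\alpha_n=\alpha_n(x,a)$, and put

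$$e_n=\alpha_n\big(Z_n-\mathbb E(Z_n\mid\mathcal F_n)\big)=\alpha_n\big(Z_n-T\widehat Q_n(x,a)\big).$$

The two expressions agree because $\alpha_n=0$ unless $(X_n,A_n)=(x,a)$. The $e_n$ are martingale differences with $|e_n|\le2Bw(x)\alpha_n$, so $\sum_ne_n$ converges almost surely. There are countably many pairs, so almost surely this convergence and $\sum_n\alpha_n=\infty$ hold at every pair. Fix such an outcome.

**The upper limit vanishes.** By (1) and $Q^*=TQ^*$,

$$\Delta_{n+1}(x,a)=(1-\alpha_n)\Delta_n(x,a)+\alpha_n\,(T\widehat Q_n-TQ^*)(x,a)+e_n.$$

Lemma B.1, (4) and Fatou's lemma give in turn, at every pair,

$$L\ \le\ \limsup_n|T\widehat Q_n-TQ^*|\ \le\ \limsup_n\Gamma|\Delta_n|\ \le\ \Gamma L.$$

For the last step, note that the functions $y\mapsto\gamma\max_b|\Delta_n(y,b)|$ are bounded by the constant $\rho B'w(x)$ on the support of $p(\cdot\mid x,a)$, and that an upper limit commutes with a finite maximum. By (4), $\|L\|_w\le\rho\|L\|_w$. Since $\|L\|_w<\infty$ and $\rho<1$, we conclude that $L=0$. ∎

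## C PROOF OF THEOREM 4.1

Let $\mathcal G_n$ be the history just before $A_n$ is drawn. It includes $X_n$ and any choice of $\pi_M,\kappa_M$ made at time $n$. The first lemma reduces (RM) to a statement about one state. It rests on Lévy's conditional Borel–Cantelli lemma, which is used for a similar purpose in the finite setting in [12].

**Lemma C.1.** *Suppose that, almost surely, for each $(x,a)$ there is $q>0$ such that $\mathbb P(A_n=a\mid\mathcal G_n)\ge q$ for all large $n$ with $X_n=x$. Let $b_n\in[0,1]$ be deterministic. Then, almost surely, if $\sum_nb_n\mathbb 1(X_n=x)=\infty$ for some $x$, we have $\sum_nb_n\mathbb 1(X_n=y,A_n=a)=\infty$ for all $(y,a)$.*

*Proof.* Fix $(x,a,y)$ with $p(y\mid x,a)>0$. Let $V_n=b_n\mathbb 1(X_n=x,A_n=a,X_{n+1}=y)$ and $\mu_n=\mathbb E(V_n\mid\mathcal G_n)$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the process $\exp\sum_{k<n}(\mu_k/2-V_k)$ is a nonnegative supermartingale, hence almost surely bounded. Thus $\sum_n\mu_n=\infty$ implies $\sum_nV_n=\infty$.

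For large $n$ we have $\mu_n\ge q\,p(y\mid x,a)\,b_n\mathbb 1(X_n=x)$. So divergence at $x$ passes to each pair $(x,a)$ and to each possible successor of $x$. By irreducibility it passes to all states, and then to all pairs. ∎

Under III and IV, Algorithm 1 satisfies the hypothesis of Lemma C.1, because either epoch $M_0$ is reached or some local phase lasts forever. An endless local phase would visit some state of $\mathcal E$ infinitely often. By the lemma with $b_n=1$ it would then visit states outside $\mathcal E$, a contradiction. So all epochs are finite almost surely.

For cases (a) and (b) we condition throughout on $\mathcal G_{T_{M_0}}$. Then $T_{M_0}$, $X_{T_{M_0}}$ and $\theta:=u(\kappa_{M_0}-c)>0$ are constants. Since $\mathcal X$ is discrete, $m:=\inf_{x\ne0}|x|$ is positive.

**Lemma C.2.** *Assume I–IV. Given the history at the start of an epoch $M\ge M_0$, in state $x$, the time $\tau$ needed to reach $0$ is finite almost surely. If all $\kappa_M\le\bar\kappa$, its conditional mean is at most $C_1(1+|x|)$, where $C_1$ does not depend on $M$ or on that history.*

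*Proof.* Call an epoch *good* if its policy lies in $\Theta(c)$, and number the good epochs from epoch $M$ onward by $j=1,2,\dots$. Let $Y_j$ be the norm of the state at the start of the $j$-th good epoch if $0$ has not yet been reached, and let $Y_j=0$ otherwise. Put $Y_0=|x|$.

On $\{Y_j>0\}$, the $j$-th good epoch misses $0$ with conditional probability at most $e^{-\theta Y_j}\le e^{-\theta m}$, by (2). Therefore

$$\mathbb P(Y_j>0)\le e^{-\theta m(j-1)}\qquad(j\ge1),$$

and $\tau<\infty$ almost surely.

Now suppose $\kappa_M\le\bar\kappa$, and let $h=\bar\kappa+1/m$. A run of step 2 from $z\neq0$ takes at most $h|z|$ steps, so it multiplies the norm of the state by at most $1+\ell h$. By I, the next good epoch always starts within $D+1$ epochs. With $H=(D+1)h(1+\ell h)^{D+1}$ we obtain

$$Y_{j+1}\le HY_j\quad(j\ge0),\qquad\tau\le H\sum_{j\ge0}Y_j.$$

For $j\ge1$, moreover, $Y_{j+1}=0$ unless the $j$-th good epoch misses $0$. Using $ye^{-\theta y}\le1/\theta$,

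$$\mathbb EY_{j+1}\le H\,\mathbb E\big(Y_je^{-\theta Y_j}\big)\le\frac H\theta\,\mathbb P(Y_j>0)\le\frac H\theta\,e^{-\theta m(j-1)}.$$

Summing gives $\mathbb E\tau\le H(1+H)|x|+H^2/\big(\theta(1-e^{-\theta m})\big)$. ∎

*Proof of Theorem 4.1.* In cases (a) and (b), let $\sigma_1<\sigma_2<\cdots$ be the times after $T_{M_0}$ at which the local strategy chooses the action. Thus $X_{\sigma_k}\in\mathcal E$. Either $\sigma_{k+1}=\sigma_k+1$, or a new epoch starts at time $\sigma_k+1$ and $\sigma_{k+1}$ is the next visit to $0$. Such an epoch starts at a state of norm at most $\ell+\max_{z\in\mathcal E}|z|$. By Lemma C.2, all $\sigma_k$ are finite.

In case (b), it follows that some state of $\mathcal E$ is visited infinitely often. By Lemma C.1 with $b_n=1$, so is every pair. For the step-sizes (VC), this is (RM).

In case (a), Lemma C.2 also gives $\mathbb E\sigma_k=O(k)$. By Fatou's lemma, $\liminf_k\sigma_k/k<\infty$ almost surely. Hence the sums

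$$\sum_{k/2<j\le k}\frac1{\sigma_j+1}\ \ge\ \frac{k}{2(\sigma_k+1)}$$

do not tend to $0$, and $\sum_j1/(\sigma_j+1)=\infty$. As $\mathcal E$ is finite, $\sum_n\mathbb 1(X_n=x)/(n+1)=\infty$ for some $x\in\mathcal E$. Lemma C.1 with $b_n=1/(n+1)$ gives (RM).

In case (c), let $\sigma_k$ be the time of the $k$-th return to the initial state. Positive recurrence gives $\mathbb E\sigma_k=O(k)$, and the argument for (a) applies with $\mathcal E=\{X_0\}$. ∎

## D PROOF OF PROPOSITION 5.1

Assumptions 2.1 and 2.2 are immediate. We check that $\pi^-\in\Theta(4)$. Until it hits $0$, the chain under $\pi^-$ is a random walk $S_n$ whose steps $\xi$ satisfy $\mathbb E\,3^{\xi/2}=(3/4)^{1/2}$. For $S_0=x\ge1$, $t>0$ and $n=\lfloor t\rfloor$, Markov's inequality gives

$$\mathbb P(\tau_0>t)\le\mathbb P(S_n\ge1)\le3^{(x-1)/2}(3/4)^{n/2}\le3^{x/2}(3/4)^{t/2}.$$

Since $3(3/4)^4<1$, taking $t=(4+\delta)x$ yields (2) with $c=4$ and $u=\frac12\log\frac43$. So I–IV hold with $D=1$, $M_0=0$ and $q_0=1/5$.

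Under $\pi^+$, the probability of ever reaching $0$ from $x\ge1$ is $3^{-x}\le1/3$. Each even epoch therefore misses $0$ with conditional probability at least $2/3$. Averages of bounded martingale differences tend to $0$ almost surely. Hence, for all large $M$, at least $M/4$ of the first $M$ epochs miss $0$. An epoch of index $i$ that misses $0$ lasts at least $i+10$ steps, so

$$T_M\ge1+2+\dots+\lceil M/4\rceil\ge M^2/32\quad\text{for all large }M.$$

Each epoch contains at most one visit to $0$. Consequently

$$\sum_n\alpha_n(0,a)\le\sum_M\frac1{T_M+1}<\infty\quad\text{a.s.}$$

Finally, all iterates are nonnegative, so (1) gives $\widehat Q_n(0,a)\ge\prod_{k\ge0}(1-\alpha_k(0,a))$. The $\alpha_k(0,a)$ are summable, and each is at most $1/2$ because $X_0\ne0$. The product is therefore positive. ∎
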